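\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}

\begin{document}

\title{Tight (in $\Delta$) lower bounds for color reduction with bounded counting\\
and for the energy of fast deterministic MIS algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Szegedy and Vishwanathan (STOC'93) conjectured that $(\Delta+1)$-coloring takes
$\Omega(\Delta\log\Delta)$ rounds if a vertex sees only the set of colors of its neighbors.
It is now known that $O(\Delta)$ rounds suffice. For algorithms that see only sets of
messages, the best lower bound is $\Omega(\Delta^{1/3})$, due to Hefetz, Kuhn, Maus and
Steger (DISC'16).

We close this gap, and extend the barrier to algorithms that count. Suppose that anonymous
vertices broadcast messages of any size, and count equal messages up to a threshold $b$. We
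prove that a deterministic $T$-round algorithm that reduces $c+\Delta$ colors to $c$ colors
must satisfy $c\cdot T\cdot b>\Delta^2/4$. For $b=1$ the barrier is thus exactly linear in
$\Delta$, and the tradeoff of $O(\Delta\lambda)$ colors in $O(\Delta/\lambda)$ rounds is
optimal. For $2\Delta+1$ colors the bound is tight for every $b\le\sqrt\Delta$.

A related adversary applies to maximal independent set (MIS) in the sleeping model, with no
limit on counting. We show that the $O(\log\Delta+\log^* n)$ awake complexity of Barenboim
and Maimon (DISC'21) has the optimal dependence on $\Delta$ among fast algorithms.
Specifically, every deterministic MIS algorithm with unique identifiers that runs for at most
$\frac12\log_\Delta n-O(1)$ rounds keeps some vertex awake for $\Omega(\log\Delta)$ rounds.
For algorithms that receive a $(\Delta+1)$-coloring instead of identifiers, and are not given
$n$, the same bound holds regardless of the running time.
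\end{abstract}

\section{Introduction}

A network is modeled by an $n$-vertex graph of maximum degree $\Delta$. Its vertices exchange
messages over the edges in synchronous rounds, and the {\em running time} of an algorithm is
the number of rounds that it takes. All algorithms in this paper are deterministic. The
standard way to break symmetry in time $f(\Delta)+O(\log^* n)$ has three stages. One computes
an $O(\Delta^2)$-coloring \cite{L92}, reduces the number of colors, and sweeps through the
color classes. Barenboim and Elkin \cite{BE09} and Kuhn \cite{K09} carried out the last two
stages in time linear in $\Delta$. We prove a tight lower bound for each of these two stages,
under restrictions that are stated below.\\

\noindent\textbf{1.1 $(\Delta+1)$-Coloring}\\
Szegedy and Vishwanathan \cite{SV93} studied algorithms in which a vertex repeatedly computes
a new color from its own color and the {\em set} of colors around it. They argued
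heuristically that such algorithms need $\Omega(\Delta\log\Delta)$ rounds to reach $\Delta+1$
colors. Kuhn and Wattenhofer \cite{KW06} proved a bound of $\Omega(\Delta/\log^2\Delta)$ for
iterated one-round color reductions. Barenboim and Elkin \cite{BE09} went around the barrier
by means of defective colorings. They obtained $\Delta+1$ colors in $O(\Delta)$ rounds, and
$O(\Delta\lambda)$ colors in $O(\Delta/\lambda)$ rounds for $\lambda\le\Delta^{1-\epsilon}$.
(We omit additive $\log^*$ terms in this subsection.) They suggested that leaving the
framework of \cite{SV93} is necessary for such results.

Later, Barenboim, Elkin and Goldenberg \cite{BEG18} achieved time $O(\Delta)$ inside the
framework. Outside of it, the time became sublinear \cite{B16,FHK16}, and Fuchs and Kuhn
\cite{FK26} recently obtained $O(\sqrt\Delta)$. The sublinear algorithms use variants of
defective coloring. In particular, they {\em count} the neighbors that made a given choice.

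Algorithms that do not count form the SET-LOCAL model of Hefetz, Kuhn, Maus and Steger
\cite{HKMS16}. There, a vertex has unlimited memory, broadcasts messages of any size, and
receives the set of messages of its neighbors. The authors of \cite{HKMS16} proved that
$O(\Delta^{1+\eta})$-coloring requires $\Omega(\Delta^{(1-\eta)/3})$ rounds in this model. This
is still the best published bound (see \cite{B+26}), and it does not tell whether counting is
needed for time $O(\sqrt\Delta)$.

We show that it is needed, and determine how far one has to count. In the {\em $b$-counting
model} a vertex also learns how many neighbors sent each message, but every number above $b$
is reported as $b$. The case $b=1$ is SET-LOCAL. We prove that reducing $c+\Delta$ or more
colors to $c$ colors in $T$ rounds requires
\[
c\cdot T\cdot b>\Delta^2/4 ,
\]
even on trees (Corollary \ref{maincol}). For $b=1$, this says that the prediction of
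\cite{SV93} is off by exactly its logarithmic factor, and that the tradeoff of \cite{BE09} is
the true tradeoff of the model. For $2\Delta+1$ colors the complexity is $\Theta(\Delta/b)$
for all $b\le\sqrt\Delta$, and for $\Delta+1$ colors it is $\Theta(\Delta/b)$ for all
$b\le\sqrt\Delta/\log\Delta$. So the model is strong enough for $O(\Delta)$-coloring in time
$O(\sqrt\Delta)$, and any algorithm that is asymptotically faster has to count further. An
algorithm with time $\Delta^{o(1)}$ has to count up to $\Delta^{1-o(1)}$.

These are bounds for color reduction. They do not give a polynomial lower bound in the
unrestricted message passing model, where unique identifiers make exact counting possible.
Table \ref{tab} compares the old and the new bounds.\\

\begin{table}[t]
\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
Problem & Previous lower bound & {\bf This paper} & Upper bound\\
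\hline\hline
$\Delta+1$ colors, $b=1$ & $\Omega(\Delta^{1/3})$ \cite{HKMS16} & $\Omega(\Delta)$ & $O(\Delta)$ \cite{BEG18}\\
\hline
$O(\Delta^{1+\eta})$ colors, $b=1$ & $\Omega(\Delta^{(1-\eta)/3})$ \cite{HKMS16} & $\Omega(\Delta^{1-\eta})$ & $O(\Delta^{1-\eta})$ \cite{M21}\\
\hline
$2\Delta+1$ colors, $1<b\le\sqrt\Delta$ & $\Omega(\log\Delta/\log\log\Delta)$ \cite{B+26} & $\Omega(\Delta/b)$ & $O(\Delta/b)$, Section 3.3\\
\hline
MIS, awake rounds & --- & $\Omega(\log\Delta)$ & $O(\log\Delta)$ \cite{BM21}\\
\hline
\end{tabular}
\end{center}
\caption{\label{tab} Dependence on $\Delta$, without additive $\log^*$ terms. The first three
rows give running times in the $b$-counting model, for a large enough initial palette. The
last row refers to the two classes of algorithms in Section 1.2.}
\end{table}

\noindent\textbf{1.2 Maximal Independent Set}\\
A sweep through the classes of a $(\Delta+1)$-coloring yields a maximal independent set
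(henceforth, MIS). The resulting time $O(\Delta+\log^* n)$ \cite{BE09,K09} is optimal
\cite{BBHORS21}. However, a vertex has nothing to do during most of the sweep. The {\em
sleeping model} \cite{CGP20} lets it switch off, and measures the energy of an algorithm by
its {\em awake complexity}, the largest number of rounds in which a single vertex is awake.

Barenboim and Maimon \cite{BM21} showed how to sweep $q$ color classes with awake complexity
$O(\log q)$. This gives an MIS algorithm with awake complexity $O(\log\Delta+\log^* n)$ and
running time $O(\Delta^2+\log^* n)$. To the best of our knowledge, no matching lower bound was
known. The usual locality arguments do not apply, because a vertex that wakes up only twice
may receive information from arbitrarily far away.

We prove that $\Omega(\log\Delta)$ awake rounds are necessary for two classes of algorithms.
Neither class restricts counting, port numbers or message size.
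\begin{enumerate}
\item Algorithms that receive a $(\Delta+1)$-coloring, but no identifiers and no bound on $n$.
Their running time is arbitrary (Corollary \ref{sleepcol}).
\item Algorithms that receive unique identifiers and $n$, and whose running time $T$ satisfies
$8\Delta^{2T+4}\le n$ (Corollary \ref{sleepid}).
\end{enumerate}
In particular, no MIS algorithm has running time $\Delta^{O(1)}+O(\log^* n)$ and awake
complexity $o(\log\Delta)+O(\log^* n)$. Our proof does not cover algorithms that use unique
identifiers and run for a longer time than allowed in item 2.\\

\noindent\textbf{1.3 Our Techniques}\\
In both proofs an adversary runs the algorithm forward on a fixed graph, and intervenes as
late as it can. Informally, an edge of $v$ can {\em block} an output of $v$ if a player who
controls everything behind this edge can prevent that output. If two neighbors may not have
the same output, then the edge between them blocks this output for at least one of them. Hence
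only few vertices can lose their last blocking edge in the same round. Just before this
happens to a vertex, the adversary hands an edge over to the blocking player for the rest of
the execution. A vertex that can be protected in this way until the end has no correct output.
It remains to count the interventions.

For coloring, the adversary adds a copy of an existing neighbor. A vertex that counts only up
to $b$ does not notice the addition. The copy is a single vertex whatever $b$ is, and it
disposes of one color for good. There is at most one intervention for each color and round.

For MIS, the adversary cuts edges. Now there may be very many rounds, so we cannot count round
by round. We show instead that each protected vertex has a short list of rounds that meets the
schedules of the neighbors that are protected after it. To obtain one list for all of these
neighbors, we let the blocking player control many edges at once, and apply the set-pair
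inequality of Bollob\'as \cite{B65}.\\

\noindent\textbf{1.4 Related Work}\\
Blocking is a finite version of the games of Marks \cite{Ma16}, which were brought to
distributed computing, together with high-girth graphs of identifiers, in \cite{BCGGRV22}. It
can also be phrased in terms of round elimination \cite{Br19}. The idea of maintaining a clique
of views, each color being dangerous for at most one member, is from \cite{HKMS16}. Our
additions are to keep all rounds inside one graph, to amortize the added neighbors, and to
handle counting. The recent $\Omega(\log\Delta/\log\log\Delta)$ bound of Balliu et al.\
\cite{B+26} for unrestricted coloring algorithms also extends, round by round, one view for
every vertex of a fixed graph. Models that receive sets and multisets were classified by Hella
et al.\ \cite{H+15}. Fu, Yin and Zheng \cite{FYZ22} gave a sublinear locally iterative
algorithm that uses multiplicities.

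As a function of $n$, the awake complexity of MIS is $O(\sqrt{\log n}\,\log^* n)$ with
polynomial running time \cite{BFOR24}, and $O(\log\log n)$ with randomization
\cite{DMP23,GP23}. Energy lower bounds for other graph problems appear in \cite{DPR26}. The
random partition of rounds in Section 4.3 is the argument of Hansel \cite{H64}. A similar
argument was used for leader election in radio networks \cite{CKPWZ17}.\\

\noindent\textbf{1.5 The Structure of the Paper}\\
Section 2 defines the two models. Section 3 contains the lower bound for coloring, followed by
matching upper bounds. Section 4 contains the lower bound for MIS, and can be read
independently of Section 3.

\section{Preliminaries}

Logarithms are to base 2. A coloring is {\em legal} if adjacent vertices have distinct colors.
For a graph $H$, we write $N_H(u)$ for the set of neighbors of $u$, and $\alpha(H)$ for the
size of a largest independent set. Messages and local computation are unbounded.

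A {\em counter} is a function $\rho$ on the non-negative integers such that
$\rho(j)\ne\rho(0)$ for all $j>0$. In the {\em $\rho$-counting model}, the input is a legally
$q$-colored graph of maximum degree at most $\Delta$. Initially a vertex knows only $q$,
$\Delta$ and its own color. In each round it sends one message to all its neighbors. Then, for
every possible message, it learns $\rho(j)$, where $j$ is the number of neighbors that sent
this message. The {\em $b$-counting model} is the case $\rho(j)=\min\{j,b\}$. Linial's
algorithm \cite{L92} uses only the set of neighboring colors. Thus it computes an
$O(\Delta^2)$-coloring in $O(\log^* q)$ rounds for every counter.

In the {\em sleeping model}, a vertex is awake or asleep in each round. An awake vertex sends
a message over each of its edges, and on each edge it {\em observes} the message sent by the
neighbor in the same round. It observes $\bot$ if that neighbor is asleep. It then chooses its
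next awake round, or terminates with an output. Sleeping and terminated vertices neither send
nor receive.

We use two classical results. By Tur\'an's theorem, a graph with $N$ vertices and at most $mN$
edges has an independent set of size at least $N/(2m+1)$. The second result is the following.

\begin{thm}\label{bollobas}\cite{B65}
Let $A_1,\dots,A_N$ and $B_1,\dots,B_N$ be sets of size at most $k$, such that
$A_i\cap B_j=\emptyset$ if and only if $i=j$. Then $N\le\binom{2k}{k}$.
\end{thm}

\section{Coloring}

\noindent\textbf{3.1 Views and Blocking}\\
Fix $q$, $\Delta\ge2$ and a counter $\rho$. An {\em input tree} is a finite legally
$q$-colored tree of maximum degree at most $\Delta$. In Sections 3.1 and 3.2 we fix a
$T$-round algorithm that computes a legal $c$-coloring of every input tree, where $c<q$. Note
that $c<q$ forces $T\ge1$.

The {\em $0$-view} of a vertex is its input color. Its {\em $(t+1)$-view} consists of its
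$t$-view, and of the function that maps each $y$ to $\rho(j)$, where $j$ is the number of
neighbors with $t$-view $y$. The output of a vertex is a function of its $T$-view. We consider
only views that occur in input trees. A $t$-view $x$ determines the $s$-view $x|_s$ of the same
vertex for every $s\le t$. A $(t+1)$-view $x'$ {\em extends} $x$ if $x'|_t=x$. It {\em
contains} $y$ if it reports at least one neighbor with $t$-view $y$.

For $t$-views $x$ and $y$, we write $x\sim y$ if they occur at adjacent vertices of an input
tree. This also holds when they occur at adjacent vertices of any legally $q$-colored graph of
maximum degree at most $\Delta$. To see this, unfold the graph into a tree of depth $t$ around
the edge.

\begin{lem}\label{glue}
If $x'$ extends $x$ and contains $y$, and $y'$ extends $y$ and contains $x$, then $x'\sim y'$.
\end{lem}
\begin{proof}
Let $x$ and $y$ be $t$-views. Take an input tree with a vertex $u$ of view $x'$, and delete the
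edge from $u$ to a neighbor of view $y$. Take another input tree with a vertex $w$ of view
$y'$, and delete the edge from $w$ to a neighbor of view $x$. Join the components of $u$ and
$w$ by the edge $(u,w)$. The result is an input tree. By induction on $s\le t+1$, every vertex
keeps its $s$-view, since at all times up to $t$ the new neighbors of $u$ and $w$ have the same
views as the deleted ones.
\end{proof}

Let $x\sim y$ be $t$-views. Take an input tree in which they occur at adjacent vertices $u$ and
$w$, respectively, and delete the edge $(u,w)$. We call the component of $w$, rooted at $w$, a
{\em branch for $(x,y)$}. The same induction shows that a branch has the following property.
\begin{quote}
$(*)$ Let $s<t$. If the root is joined by an edge to a vertex of another graph, and the
$s$-view of that vertex in the resulting graph is $x|_s$, then the $(s+1)$-view of the root is
$y|_{s+1}$.
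\end{quote}

Next, for $t$-views $x\sim y$ and an output color $\kappa$, we define when {\em $y$ blocks
$\kappa$ at $x$}. If $t=T$, this means that the output on $x$ is not $\kappa$. If $t<T$, it
means that for every $x'$ that extends $x$ and contains $y$, there is a view $y'\sim x'$ that
extends $y$ and blocks $\kappa$ at $x'$.

\begin{lem}\label{tour}
If $x\sim y$, then for every $\kappa$, $y$ blocks $\kappa$ at $x$ or $x$ blocks $\kappa$ at $y$.
\end{lem}
\begin{proof}
We use descending induction on $t$. For $t=T$, the outputs on $x$ and $y$ are distinct, and so
one of them is not $\kappa$. Let $t<T$, and suppose that both statements fail. Then some $x'$
extends $x$ and contains $y$, while no extension of $y$ blocks $\kappa$ at $x'$. Likewise, some
$y'$ extends $y$ and contains $x$, while no extension of $x$ blocks $\kappa$ at $y'$. By Lemma
\ref{glue}, $x'\sim y'$. This pair contradicts the induction hypothesis.
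\end{proof}

\noindent\textbf{3.2 Procedure Guard}\\
Let $p,b\ge1$ and $a\ge0$ be integers such that
\begin{equation}\label{params}
q\ge c+p,\qquad b(p-1)+a\le\Delta,\qquad \rho(b)=\rho(b+1)=\dots=\rho(b+a).
\end{equation}
We describe an adversary, called {\em Procedure Guard}, that constructs graphs
$G_0,\dots,G_{T-1}$.

Any two distinct input colors are adjacent as $0$-views. By Lemma \ref{tour}, for each $\kappa$
there is at most one input color at which no color blocks $\kappa$. Since $q\ge c+p$, we can
choose distinct input colors $\gamma_1,\dots,\gamma_p$ such that every $\kappa$ is blocked at
every $\gamma_i$ by some input color.

All the graphs $G_t$ have the same {\em core}. It is a complete $p$-partite graph with parts
$U_1,\dots,U_p$ of size $b$, where $U_i$ has input color $\gamma_i$. In addition, at most $a$
disjoint rooted trees hang from each core vertex. The root of such a tree is called a {\em
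guard}, and is responsible for one output color. Every operation on these trees is applied
identically to all vertices of a part. Hence the vertices of $U_i$ have a common $t$-view,
which we denote by $x_i^t$. By (\ref{params}), core vertices have degree at most $\Delta$.

Iteration $t$ of the procedure builds $G_t$. We set $x_i^0=\gamma_i$, and for $t\ge1$ we read
$x_i^t$ from $G_{t-1}$. A part $U_i$ that has not retired {\em requests} $\kappa$ in iteration
$t$ if it has no guard for $\kappa$, and no view $x_j^t$, $j\ne i$, blocks $\kappa$ at $x_i^t$.
If the total number of requests of $U_i$ now exceeds $a$, then $U_i$ {\em retires}, and
receives no more guards. Otherwise all its requests are granted. The procedure maintains the
following invariant in $G_t$.
\begin{enumerate}
\item[(I1)] The $t$-view of the vertices of $U_i$ is $x_i^t$. Each of their guards has a
$t$-view that blocks, at $x_i^t$, the color for which it is responsible.
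\item[(I2)] If $U_i$ has not retired, then for every $\kappa$ it has a guard for $\kappa$, or
some $x_j^t$, $j\neq i$, blocks $\kappa$ at $x_i^t$.
\end{enumerate}
In iteration $0$, a request of $U_i$ for $\kappa$ is granted by attaching a leaf whose color
blocks $\kappa$ at $\gamma_i$. In iteration $t\ge1$, the procedure performs two steps.

\smallskip\noindent{\em Step 1 (old guards).} Consider a guard of $U_i$ for $\kappa$, whose
$(t-1)$-view in $G_{t-1}$ is $y$. The view $x_i^t$ extends $x_i^{t-1}$ and contains $y$. By
(I1), some $y'\sim x_i^t$ extends $y$ and blocks $\kappa$ at $x_i^t$. Replace the tree of this
guard by a branch for $(x_i^t,y')$.

\smallskip\noindent{\em Step 2 (new guards).} Consider a request of $U_i$ for $\kappa$ that is
to be granted. By (I2), some $x_j^{t-1}$ blocks $\kappa$ at $x_i^{t-1}$. Since $x_i^t$ contains
$x_j^{t-1}$, some $y'\sim x_i^t$ extends $x_j^{t-1}$ and blocks $\kappa$ at $x_i^t$. Attach a
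branch for $(x_i^t,y')$ as a new guard for $\kappa$.

\begin{lem}\label{inv}
The invariant holds in $G_t$ for $t=0,1,\dots,T-1$.
\end{lem}
\begin{proof}
For $t=0$ this is immediate. Let $t\ge1$, and assume the invariant in $G_{t-1}$. Part (I2)
holds by the definition of a request. To prove (I1), we show the following by induction on
$s\le t$. In $G_t$, every core vertex has the same $s$-view as in $G_{t-1}$, and every guard
has the $s$-view $y'|_s$, where $y'$ is the view chosen for it. For $s=0$ this is a statement
about input colors, and it is clear.

Assume the statement for some $s<t$. For the guards, the statement for $s+1$ follows from
$(*)$. Consider a vertex of $U_i$, and the multiset of the $s$-views of its neighbors. Core
neighbors contribute the same views as in $G_{t-1}$. So do old guards, because $y'$ extends $y$
and $s\le t-1$. A new guard contributes one more copy of $x_j^s$ for some $j\ne i$. This view
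occurs at exactly $b$ core neighbors, because the parts have distinct input colors, and at no
more than $a$ guards. Its multiplicity is therefore between $b$ and $b+a$ in both graphs. By
(\ref{params}), the counter reports the same value in both graphs. Hence the $(s+1)$-view is
unchanged.
\end{proof}

\begin{thm}\label{mainthm}
Suppose that a $T$-round algorithm in the $\rho$-counting model computes a legal $c$-coloring
of every input tree. Then $c\cdot T\ge p(a+1)$ for all $p,b,a$ that satisfy (\ref{params}).
\end{thm}
\begin{proof}
We first show that every part retires. Suppose that $U_i$ has not retired in $G_{T-1}$. Let
$x'$ be the $T$-view of its vertices in this graph, and let $\kappa$ be the output on $x'$. By
Lemma \ref{inv}, $x'$ contains a view that blocks $\kappa$ at $x_i^{T-1}$. Hence some $T$-view
blocks $\kappa$ at $x'$. This means that the output on $x'$ is not $\kappa$, a contradiction.

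Consequently, there are at least $p(a+1)$ requests. On the other hand, $x_i^t\sim x_j^t$ for
all $i\ne j$. By Lemma \ref{tour}, two parts never request the same color in the same
iteration. So there are at most $cT$ requests.
\end{proof}

For $T=b=1$, $a=\Delta-p+1$ and $q=c+p$, the theorem says that removing $p$ colors in one round
requires $q\ge p(\Delta-p+3)$. This coincides with the exact one-round threshold of Maus
\cite{M21}. For many rounds we obtain our main result on coloring.

\begin{col}\label{maincol}
Let $q\ge c+\Delta$. If a $T$-round algorithm in the $b$-counting model computes a legal
$c$-coloring of every input tree, then $c\cdot T\cdot b>\Delta^2/4$.
\end{col}
\begin{proof}
Set $p=\lfloor\Delta/(2b)\rfloor+1$ and $a=\lfloor\Delta/2\rfloor$. Then (\ref{params}) holds,
$p>\Delta/(2b)$, and $a+1>\Delta/2$.
\end{proof}

The theorem also applies to approximate counting. Suppose that $q\ge c+\Delta$ and that $\rho$
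is constant on one interval $\{b,\dots,Rb\}$, where $Rb\le\Delta/2$. It may be exact everywhere
else. The same $p$, with $a=(R-1)b$, gives $cT>(R-1)\Delta/2$. Thus $O(\Delta)$-coloring takes
$\Omega(R)$ rounds with such a counter.\\

\noindent\textbf{3.3 Matching Upper Bounds}\\
The ingredients of this subsection are known. They are the color trials of \cite{BEG18,M21},
the use of polynomials in \cite{B16}, and the degree reduction of \cite{B16,FHK16}. We give the
details in order to verify how far the vertices count. We first run Linial's algorithm, and let
$q_0=O(\Delta^2)$ be the resulting number of colors.

{\em Procedure Classes} runs on an induced subgraph of maximum degree at most $D$, and has
integer parameters $1\le\beta\le b$ and $\lambda\ge1$. Choose a prime
$r=O(D/\beta+\sqrt\Delta)$ with $r>7D/\beta$ and $r^4\ge q_0$. Assign distinct monic
polynomials of degree $4$ over $\mathbb F_r$ to the $q_0$ colors, and let $P_v$ be the
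polynomial of $v$. Each round handles the next $\lambda$ positions $z\in\{0,\dots,r-1\}$. For
each of them, a vertex $v$ that has no class {\em proposes} the class
$(z\bmod\lambda,P_v(z))$. It takes a proposed class that is held or currently proposed by fewer
than $\beta$ neighbors, if there is one. Since $\beta\le b$, truncated counts suffice for this
test. The {\em parents} of $v$ are its neighbors that took the same class no later than $v$.

\begin{lem}\label{classes}
Within $\lceil r/\lambda\rceil$ rounds, every vertex takes one of $\lambda r$ classes and has
fewer than $\beta$ parents.
\end{lem}
\begin{proof}
The proposals of a neighbor $u$ collide with those of $v$ in at most $3$ positions, namely the
roots of $P_u-P_v$. The class that $u$ eventually holds collides with them in at most $4$
positions. Hence $v$ rejects at most $7D/\beta<r$ positions. Every parent of $v$ was counted in
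the test that $v$ passed.
\end{proof}

{\em Procedure Extend$(\ell)$} extends a legal partial coloring whose uncolored vertices induce
a subgraph of maximum degree at most $2\ell$. Fix a prime $r'=O(\sqrt\Delta)$ with
$(r')^2\ge2\Delta+1$ and $(r')^4\ge q_0$, and regard the palette as a subset of
$\mathbb F_{r'}^2$. Assign to the $q_0$ colors distinct polynomials of degree at most $4$ with
constant term zero, and let $Q_v$ be the polynomial of $v$. The $r'$ {\em curves}
$\{(z,Q_v(z)+d):z\in\mathbb F_{r'}\}$ of $v$ partition $\mathbb F_{r'}^2$. A curve of $v$ and a
curve of a neighbor share at most $4$ points. A color of the palette is {\em free} for $v$ if
no neighbor has it.

The procedure runs Procedure Classes on the uncolored vertices, with $\lambda=1$ and
$\beta=\min\{b,\lceil\ell/(4r')\rceil\}$. Then it spends two rounds on each class. Every vertex
of the class with more than $\ell$ free colors announces a curve that carries more than
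$\ell/r'$ of them. It then takes a free color on this curve that lies on no curve announced by
a parent. Such a color exists because $4(\beta-1)<\ell/r'$. The coloring remains legal, since
of two neighbors in the same class, at least one is a parent of the other. The procedure takes
$O(\ell/b+\sqrt\Delta)$ rounds, and leaves every uncolored vertex with at most $\ell$ free
colors.

\begin{thm}\label{upper}
In the $b$-counting model, after $O(\log^* q)$ initial rounds, one can compute\\
(1) an $O(\Delta\lambda)$-coloring in $O(\Delta/\lambda)$ rounds, for $b=1$ and any integer
$1\le\lambda\le\Delta$;\\
(2) a $(2\Delta+1)$-coloring in $O(\Delta/b+\sqrt\Delta)$ rounds;\\
(3) a $(\Delta+1)$-coloring in $O(\Delta/b+\sqrt\Delta\log\Delta)$ rounds.
\end{thm}
\begin{proof}
For (1), apply Lemma \ref{classes} with $D=\Delta$ and $\beta=1$. No vertex has a parent, so
the classes form a legal coloring. For (2), run Extend$(\Delta)$ with a palette of size
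$2\Delta+1$. Every vertex always has more than $\Delta$ free colors, and so it gets colored.
For (3), run Extend$(\ell)$ with a palette of size $\Delta+1$, for
$\ell=\Delta,\Delta/2,\Delta/4,\dots$, ending with the first value below $1$. A vertex always
has more free colors than uncolored neighbors. Hence each call establishes the degree bound
needed by the next one, and the last call leaves no vertex uncolored.
\end{proof}

Corollary \ref{maincol} and Theorem \ref{upper} give all the tight bounds stated in Section 1.1.

\section{Maximal Independent Set}

\noindent\textbf{4.1 Histories and Vetoes}\\
Fix a finite graph $H$. An {\em $H$-tree} is a finite tree whose vertices are labeled by
vertices of $H$, so that the neighbors of a vertex labeled $u$ have distinct labels from
$N_H(u)$. A vertex labeled $u$ initially knows $H$ and $u$, and it has a {\em port} for each
$w\in N_H(u)$. If it has no neighbor labeled $w$, it always observes $\bot$ on this port. In
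Sections 4.1--4.3 we fix an algorithm in the sleeping model that computes an MIS of every
$H$-tree with awake complexity at most $k$, where $k\ge1$. Its running time is arbitrary.

A {\em history} of $u\in V(H)$ is a finite sequence of vectors of observations, with one vector
for each awake round and one entry for each port. Given a history, the algorithm determines the
awake rounds so far, the messages sent in them, and either the next awake round with its
messages or the output. (We define the algorithm arbitrarily on histories that never occur.) In
the latter case the history is {\em final}. It is {\em current at time $t$} if all its rounds
are at most $t$, and it is final or its next awake round is after $t$.

A {\em branch} for the port $w$ of $u$ is either empty, or a rooted $H$-tree whose root is
labeled $w$ and has no neighbor labeled $u$. It {\em fits} a history $h$ if, when attached to a
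vertex that wakes up and sends as $h$ prescribes, it delivers the observations that $h$ records
on the port $w$. A history is {\em valid} if every port has a fitting branch. For a valid
history $h$ that is not final, an observation is {\em available} on a port if some fitting
branch delivers it in the next awake round. Every port has an available observation, and
extending $h$ by available observations gives a valid history.

Let $u$ and $w$ be adjacent in $H$. Two histories of $u$ and $w$ that are current at the same
time are {\em consistent} if, in each of its awake rounds, each side observes on their common
edge the message of the other side, or $\bot$ if the other side is not awake.

\begin{lem}\label{realize}
Let $W\subseteq N_H(u)$. Let $h$ be a valid history of $u$ and, for $w\in W$, let $h_w$ be a
valid history of $w$ that is consistent with $h$, all current at time $t$. Form a star with
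center $u$ and leaves $W$, and attach any fitting branches to all the other ports of its
vertices. In the resulting $H$-tree, the vertices of the star have the given histories at
time $t$.
\end{lem}
\begin{proof}
We use induction on the rounds. Suppose that the vertices of the star have followed their
histories before some round. Then in this round they wake up and send as prescribed. They make
the prescribed observations on the edges of the star by consistency, and on the other ports
because the branches fit.
\end{proof}

The case $W=\emptyset$ shows that a valid history has length at most $k$. The case $W=\{w\}$
shows that if $u$ is awake in round $t+1$, then whatever $w$ does in this round, be it a
message or $\bot$, is available to $u$.

Next, we associate a game with a valid history $h$ of $u$ and a set $E$ of ports. As long as
the history is not final, {\em Blocker} chooses available observations on the ports in $E$,
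then {\em Joiner} chooses available observations on the other ports, and the history is
extended. Joiner wins if $u$ eventually joins the MIS. The game has at most $k$ steps, and so
one of the players has a winning strategy. We say that $E$ is a {\em veto} for $h$ if this
player is Blocker.

\begin{lem}\label{duel}
Let $h$ and $h'$ be consistent valid histories of adjacent vertices $u$ and $w$. Let $E$ be a
set of ports of $u$ with $w\in E$, and let $E'$ be a set of ports of $w$ with $u\in E'$. Then
$E$ is a veto for $h$, or $E'$ is a veto for $h'$.
\end{lem}
\begin{proof}
Suppose that Joiner wins both games. Continue both histories round by round. On the common
edge, each side observes what the other side does. This is available by Lemma \ref{realize}. On
the remaining ports of $E$ and $E'$ choose any available observations, and on all other ports
follow Joiner's strategies. We reach two consistent final histories that both join the MIS. By
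Lemma \ref{realize}, they occur at adjacent vertices of an $H$-tree, a contradiction.
\end{proof}

Set $m=\binom{2k}{k}$. A valid history is {\em safe} if it has a veto of size at most $m$. Note
that a vertex with a safe final history does not join the MIS.\\

\noindent\textbf{4.2 Procedure Rescue}\\
Let $Z$ be the set of vertices of $H$ whose empty history is not safe. By Lemma \ref{duel}, $Z$
is independent. The other vertices are {\em active}. Our second adversary, {\em Procedure
Rescue}, maintains a valid history $h_u$ for each active vertex $u$. Some active vertices
become {\em rescued}. A rescued vertex $u$ holds a fixed set $E_u$ of at most $m$ ports, and
the corresponding edges of $H$ are said to be {\em cut}. Initially all histories are empty, and
no vertex is rescued. The following invariant holds after every round.
\begin{enumerate}
\item[(J1)] Every $h_u$ is safe. If $u$ is rescued, then $E_u$ is a veto for $h_u$.
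\item[(J2)] The histories of active vertices that are joined by an uncut edge are consistent.
On an uncut edge that leads to $Z$, an active vertex has observed only $\bot$.
\end{enumerate}

In round $t$, the procedure first forms a {\em default extension} of $h_u$ for every active $u$
that is awake in this round. It uses the edges that were cut before the round, as follows.
\begin{itemize}
\item On an uncut edge to an active vertex $w$, $u$ observes what $w$ does in round $t$.
\item On an uncut edge to $Z$, it observes $\bot$.
\item If $u$ is already rescued, its observations on $E_u$ are a winning move of Blocker.
\item On any other cut edge, it makes an arbitrary available observation.
\end{itemize}
The observations of the first kind are available by Lemma \ref{realize}. Those of the second
kind are available because the empty branch fits.

If the default extension is safe, it becomes the new $h_u$. This is always the case if $u$ is
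already rescued, since $E_u$ remains a veto. Otherwise, $u$ is rescued now. We record the round
$s_u=t$ and the unsafe default extension $\hat h_u$. We let $E_u$ be a veto of size at most $m$
for the old history. The new $h_u$ is obtained from $\hat h_u$ by replacing the last
observations on $E_u$ with a winning move of Blocker. Only observations on cut edges are
replaced, and so both (J1) and (J2) are preserved.

The procedure stops when all histories are final. This happens because their lengths are at
most $k$. From now on, $X$ denotes the set of all rescued vertices, and an edge is called uncut
if it was never cut.

\begin{lem}\label{cover}
$|V(H)|\le\alpha(H)+(m+1)|X|$.
\end{lem}
\begin{proof}
We have $|Z|\le\alpha(H)$, and at most $(m+1)|X|$ vertices are incident to cut edges. It
suffices to show that every active vertex $u$ is incident to a cut edge. Suppose that $u$ is
not. Apply Lemma \ref{realize} to the final histories of $u$ and of all its active neighbors,
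with empty branches on the ports of $u$ that lead to $Z$. This is possible by (J2). By (J1),
neither the center nor any of its neighbors joins the MIS in the resulting $H$-tree. This
contradicts maximality.
\end{proof}

\noindent\textbf{4.3 The Number of Rescued Vertices}\\
For $u\in X$, consider the rounds in which $u$ is awake in the procedure. Let $L(u)$ consist of
those that are at most $s_u$, and $R(u)$ of those that are after $s_u$. Thus
$|L(u)|+|R(u)|\le k$. The next lemma is the key step. Intuitively, a later neighbor has to
learn that $u$ was rescued. It can learn this from a message of $u$, or from the absence of a
message that $u$ would otherwise have sent.

\begin{lem}\label{pierce}
For every $u\in X$ there is a set $P(u)$ of at most $k$ rounds, all after $s_u$, with the
following property. If $v\in X$ is joined to $u$ by an uncut edge and $s_v\ge s_u$, then
$L(v)$ intersects $R(u)\cup P(u)$.
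\end{lem}
\begin{proof}
Let $W$ be the set of those vertices $v$ as in the statement for which
$L(v)\cap R(u)=\emptyset$. For $v\in W$, let $F_v$ be the set of rounds of $L(v)$ that are
after $s_u$. We need a set of at most $k$ rounds that intersects every $F_v$.

We first find such a set for any $E\subseteq W$ with $|E|\le m$. Since $\hat h_u$ is not safe,
Joiner wins the game for $\hat h_u$ and $E$. We continue $\hat h_u$ from round $s_u+1$ in an
imaginary execution, in which Joiner follows a winning strategy on the ports outside $E$. A
vertex $v\in E$ is {\em dropped} at the beginning of the first round of $F_v$ in which the
imaginary $u$ is awake. Until then, $u$ observes on the port $v$ whatever $v$ does according to
$\hat h_v$. From then on, it makes arbitrary available observations on this port.

We claim that at every time $t$ with $s_u\le t\le s_v$, if $v$ has not been dropped, then the
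imaginary history of $u$ is consistent with the prefix of $\hat h_v$ that is current at time
$t$. For $t=s_u$, this follows from (J2) and the definition of default extensions, since the
edge $(u,v)$ is uncut. In a later round, the observations of $u$ on this edge are correct by
construction, and they are available by Lemma \ref{realize}. If $v$ is awake in such a round,
then the round belongs to $F_v$. The real $u$ is not awake in it, because
$L(v)\cap R(u)=\emptyset$, and so $\hat h_v$ records $\bot$. The imaginary $u$ is not awake in
it either, because $v$ has not been dropped. This proves the claim.

Suppose that some $v\in E$ reaches the end of round $s_v$ without being dropped, and consider
the first time this happens. The imaginary history of $u$ is then consistent with $\hat h_v$.
The set $E$ is not a veto for it, since Joiner has followed a winning strategy. The set $\{u\}$
is not a veto for $\hat h_v$, since $\hat h_v$ is not safe. This contradicts Lemma \ref{duel}.
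Hence every $v\in E$ is dropped by round $s_v$. The imaginary $u$ is awake in at most $k$
rounds, and these rounds intersect $F_v$ for all $v\in E$.

Now suppose that no set of at most $k$ rounds intersects all $F_v$, $v\in W$. Let
$E\subseteq W$ be a minimal subset with the same property. For each $v\in E$ there is a set
$B_v$ of at most $k$ rounds that intersects $F_w$ for all $w\in E\setminus\{v\}$. By the choice
of $E$, $B_v\cap F_v=\emptyset$. Theorem \ref{bollobas} gives $|E|\le m$, which contradicts the
previous paragraph. Finally, rounds that are not after $s_u$ belong to no $F_v$, and can be
omitted.
\end{proof}

\begin{lem}\label{few}
$|X|\le4^k(2m+1)\,\alpha(H)$.
\end{lem}
\begin{proof}
Color every round red or blue, independently and uniformly. Let $Y$ be the set of $u\in X$ for
which all of $L(u)$ is red and all of $R(u)\cup P(u)$ is blue. These two sets are disjoint, and
together they contain at most $2k$ rounds. Hence some coloring gives $|Y|\ge|X|/4^k$. By Lemma
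\ref{pierce}, no uncut edge joins two vertices of $Y$, as some round would then be both red and
blue. Every cut edge belongs to $E_u$ for one of its endpoints $u$. So $Y$ spans at most $m|Y|$
edges, and Tur\'an's theorem gives $|Y|\le(2m+1)\,\alpha(H)$.
\end{proof}

Since $m\le4^k/2$ and $k\ge1$, we have $(m+1)(2m+1)\le\frac{15}{16}\cdot16^k$. Therefore
$1+4^k(m+1)(2m+1)\le64^k$. Lemmas \ref{cover} and \ref{few} now yield the following theorem.

\begin{thm}\label{sleepthm}
If an algorithm computes an MIS of every $H$-tree with awake complexity at most $k$, $k\ge1$,
then $|V(H)|\le64^k\cdot\alpha(H)$.
\end{thm}

\noindent\textbf{4.4 Colorings and Identifiers}\\
In the usual setting a vertex initially knows its degree and its port numbers, and possibly the
labels of its neighbors. On an $H$-tree we supply this information by one extra round at the
start, in which all vertices are awake. Ports are numbered in the order of the labels. So an
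algorithm with awake complexity $K$ in the usual setting gives an algorithm with $k=K+1$.

First, let $H$ be the complete graph on $\min\{q,\Delta+1\}$ vertices. Every $H$-tree is
legally $q$-colored and has maximum degree at most $\Delta$. As $\alpha(H)=1$, we obtain the
following corollary.

\begin{col}\label{sleepcol}
Suppose that an algorithm computes an MIS of every legally $q$-colored tree of maximum degree
at most $\Delta$, without identifiers and without a bound on $n$. Whatever its running time,
its awake complexity is at least $\frac16\log\min\{q,\Delta+1\}-1$.
\end{col}

For unique identifiers we need a graph $H$ with no short cycles. We include the standard
deletion argument of Erd\H os.

\begin{lem}\label{girth}
Let $\Delta\ge3$, $g\ge3$ and $n\ge8\Delta^g$. There is a graph $H$ with at most $n$ vertices,
maximum degree at most $\Delta$, no cycle of length at most $g$, and
$|V(H)|/\alpha(H)\ge\Delta/(66\ln\Delta)$.
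\end{lem}
\begin{proof}
Take a random graph on $n$ vertices with edge probability $\Delta/(8n)$. Delete all vertices of
degree more than $\Delta$, and one vertex from each cycle of length at most $g$. The expected
number of deleted vertices is at most $n/8+\sum_{j=3}^g(\Delta/8)^j\le n/4$. So at least $n/2$
vertices remain with probability at least $1/2$. Let $\sigma=\lceil32n\ln\Delta/\Delta\rceil$.
An independent set of size $\sigma+1$ exists with probability at most
\[
\Big(\frac{en}{\sigma+1}\cdot e^{-\Delta\sigma/(16n)}\Big)^{\sigma+1}
\le\Big(\frac{e}{32\Delta\ln\Delta}\Big)^{\sigma+1}<\frac12 .
\]
Since $\sigma\le33n\ln\Delta/\Delta$, the lemma follows.
\end{proof}

\begin{col}\label{sleepid}
Let $\Delta\ge3$. Suppose that an algorithm computes, within $T$ rounds, an MIS of every
$n$-vertex forest of maximum degree at most $\Delta$ with distinct identifiers from
$\{1,\dots,n\}$. If $8\Delta^{2T+4}\le n$, then its awake complexity is at least
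$\frac16\log\frac{\Delta}{66\ln\Delta}-1$.
\end{col}
\begin{proof}
Take $H$ from Lemma \ref{girth} with $g=2T+4$ and $V(H)\subseteq\{1,\dots,n\}$. Run the
algorithm on an $H$-tree, with the labels as identifiers and with the given value of $n$. The
behavior of a vertex $v$ and of its neighbors during $T$ rounds depends only on the labeled
ball of radius $T+2$ around $v$. The labels in this ball are distinct. Indeed, a repeated label
would give a closed non-backtracking walk of length at most $2T+4$ in $H$, and hence a cycle of
at most this length. After adding isolated vertices with the unused identifiers, the ball
becomes a legitimate input. It follows that $v$ terminates within $T$ rounds and obeys the
awake bound, and that the MIS conditions hold at $v$. Thus Theorem \ref{sleepthm} applies.
\end{proof}

Finally, let $n=2^{2^\Delta}$, so that $\log^* n=\log^*\Delta+O(1)$. A running time of
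$\Delta^{O(1)}+O(\log^* n)$ satisfies the condition of Corollary \ref{sleepid} for all large
$\Delta$. This gives our main result on MIS.

\begin{col}
No deterministic MIS algorithm in the sleeping model has both running time
$\Delta^{O(1)}+O(\log^* n)$ and awake complexity $o(\log\Delta)+O(\log^* n)$, even on forests.
\end{col}

\end{document}
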